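# Linear by Rerooting or Superpolynomial: A Gap Theorem for Search in Noisy Markov Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The √LTS algorithm (Orseau, Hutter and Lelis, 2024) is fast when its *rerooter* splits a search problem into easy subtasks. We ask when such a rerooter exists, and whether any algorithm can be fast when none does. We answer both questions for *noisy environments*. These are trees generated by a finite hidden Markov model in which dead ends stay dead, every other transition has positive probability, and the expected number of solutions at depth $n$ grows exponentially.

Every noisy environment falls into one of two cases. Either √LTS, with a finite-window rerooter independent of $n$, needs only $O(n)$ node visits for any fixed failure probability, or every tree search algorithm needs $\exp(\Omega((n/\log n)^{1/3}))$ visits, even if it knows the model. The first case holds exactly when statistical tests can recognize a fixed fraction of the alive nodes with arbitrarily few false positives. Given a few constants of the environment, the rerooter can then be learnt without solving any problem. In the second case we determine the optimal exponential growth rate of the number of visits, and √LTS comes arbitrarily close to it. This rate can be zero, so the lower bound cannot be made exponential. All constants depend on the environment.

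## 1 Introduction

Deep tree search relies on side information. A\* uses a heuristic, and Levin Tree Search (LTS; Orseau et al., 2018) uses a policy. Orseau, Hutter and Lelis (2024) added a *rerooter*, which marks some nodes as *clues*. Their algorithm √LTS starts a new LTS search at every clue and shares its time among these searches. If it meets $q$ clues in a binary tree, and a solution path has a clue every $a$ steps, it needs only $O(q2^a)$ node visits.

This guarantee assumes that good clues are available. Side information is often much less convenient.

**Example 1 (Inherited errors).** We must reach depth $n$ in a binary tree without taking a fatal action. Each action is fatal with probability $0.4$, and we are told whether we survived only at depth $n$. Every node shows a score from 1 to 10. All scores are always possible, but they tend to be higher before the first fatal action. In addition, every node is secretly overrated or underrated, and each child inherits this bias with probability $0.999$. A dead end can therefore look promising for a very long time.

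Treating high scores as clues gives an endless supply of misleading ones. An algorithm could instead probe side branches, pool their scores and revise its beliefs. Could it reach polynomial time in this way, in an environment that has no decomposition into small subtasks?

We show that it cannot, in any *noisy environment*. This means a finite hidden Markov tree in which dead nodes have only dead children, all other transitions have positive probability, and the expected number of alive nodes grows exponentially with the depth (Definition 2). The visible labels can encode heuristic values, policies, rewards or clues, and their errors can be correlated. For these environments we prove the following.

- **A gap (Theorem 13).** Either √LTS with a fixed finite-window rerooter needs $O(n)$ visits, or every algorithm needs $\exp(\Omega((n/\log n)^{1/3}))$ visits. So if any algorithm is polynomial, then rerooting is linear.
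- **A criterion (Theorem 13).** The linear case holds exactly when the labels below a node allow one to recognize, with probability bounded away from zero and arbitrarily few false positives, that the node is alive.
- **The exact exponent (Theorem 13, Proposition 15).** Otherwise the optimal number of visits is $e^{(|\gamma|+o(1))n}$, with $\gamma$ given by (4), and √LTS attains every exponent above $|\gamma|$. Some environments have $\gamma=0$.
- **Learning without solutions (Theorem 18).** In the linear case, a sufficiently accurate classifier that separates the roots of problems from random deep nodes yields a rerooter that works at every depth.

These statements are asymptotic in $n$ for a fixed environment and a fixed failure probability. The constants can be very large.

Orseau, Hutter and Lelis (2026) ask whether √LTS can itself be improved exponentially, and show that it can imitate any best-first order within a logarithmic factor. The weights are tailored to the order being imitated, so this does not show that easy problems split into small subtasks. That paper and Tuero et al. (2026) also build rerooters from data and evaluate them experimentally.

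Search in random trees was studied by Karp and Pearl (1983), who found linear, quadratic and exponential regimes, and later by Aldous (1992) and Pemantle (2009). In those models the edge costs are independent and the quality of a path is observed. A single hidden path or target appears in sequential decoding (Jacobs and Berlekamp, 1967), road tracking (Coughlan and Yuille, 2002), trail detection (Arias-Castro et al., 2008) and search with noisy advice (Boczkowski et al., 2016). Our environments have hidden memory and many solutions, so the side branches of a path are evidence about the path itself. To our knowledge, no gap theorem was known in this setting.

Several tools are borrowed. Our likelihood ratio extends the Fano metric (Massey, 1972), and (4) has the form of the speed of a branching random walk (Biggins, 1976). The two-barrier argument of Section 3 follows Kesten (1978) and Pemantle (2009). The analysis of depth-first search in Section 4 follows Karp and Pearl, and Pemantle. Our criterion is similar in spirit to the equivalence of strong and very strong disorder for polymers (Junk and Lacoin, 2024), which we do not use.

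Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 builds rerooters. Section 5 combines the two into the main theorem, and Section 6 treats learning.

## 2 Notation and Background

Every node has $b\ge2$ ordered children. The depth of $v$ is $d(v)$, and $u\prec v$ means that $u$ is a strict ancestor of $v$. The ancestor of $v$ at depth $j$ is $v_j$. The *first $r$ levels* of a subtree are its nodes at relative depths $0,\dots,r-1$. We write $x=M^{\pm k}y$ for $M^{-k}y\le x\le M^ky$. Appendix C lists the notation.

Each node has a hidden *state* and a visible *label*, both from finite sets. Each state is either *alive* or *dead*, and both kinds exist. A node in state $x$ draws its label $y$ and the states $x_1,\dots,x_b$ of its children from a kernel $K(y,x_1,\dots,x_b\mid x)$, using fresh randomness. The tree is drawn once, so the search domain is deterministic.

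The root has a fixed alive state $x_{\mathrm a}$, and $P$ is the law of the tree. We also fix a dead state $x_{\mathrm d}$, and write $Q$ for the law of a tree with root state $x_{\mathrm d}$. Let $N_k$ be the number of alive nodes at depth $k$, and let $\mu=\lim_k(\mathbb E_PN_k)^{1/k}$.

**Definition 2 (Noisy environment).** An environment is *noisy* if $\mu>1$ and $K(y,x_1,\dots,x_b\mid x)$ is zero exactly when $x$ is dead and some $x_i$ is alive.

Environments are noisy unless stated otherwise. We use three constants:

- $\kappa$ is the smallest positive entry of $K$.
- $\eta$ is the smallest probability, over alive states, that the first two children are both alive.
- $M\ge1$ is the largest ratio $K(\cdot\mid x)/K(\cdot\mid x')$ of corresponding positive entries, where $x,x'$ are both alive or both dead.

Replacing the state of a node by another of the same kind thus changes, by a factor at most $M$, the probability of any event about its label and its strict descendants.

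In the problem of depth $n\ge1$, the tree is cut at depth $n$, and the *solutions* are the alive nodes at that depth. Since $\mu>1$, the probability that a solution exists is bounded away from zero.

A *tree search algorithm* visits the root first, and can visit any other node only after its parent. A visit reveals the label of the node and whether it is a solution. The algorithm may be randomized, may know $K$ and $n$, and has unlimited computation. With budget $T$, it *succeeds* if one of its first $T$ visits is a solution. It *fails* if a solution exists and it does not succeed.

√LTS is best-first search with the cost

$$c(v)=\min_{u\prec v}\frac1{w(u)}\sum_{u\prec u'\preceq v}\frac1{\pi(u'\mid u)}.$$

Here $\pi$ is a policy. The weight $w(u)\ge0$ is set by the rerooter when $u$ is visited, using anything seen so far. We always use the uniform policy and break ties from left to right.

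**Definition 3 (Recognizable progress).** An *$r$-level test* is a set $E$ of labelings of the first $r$ levels. Progress is *recognizable* if there is $t>0$ such that, for every $f>0$, some test on finitely many levels has $P(E)\ge t$ and $Q(E)\le f$.

Equivalently, the law of the labels under $P$ is not absolutely continuous with respect to their law under $Q$.

## 3 Lower Bound

We give the algorithm all the evidence about a node that it could collect before visiting that node. We then show that alive nodes with weak evidence are out of reach.

### 3.1 Evidence

Fix $r\ge1$. The *view* of a node $v$ of depth $k$ is a word $\omega=\xi_1\cdots\xi_k$. The letter $\xi_j$ records the label of $v_{j-1}$, which child $v_j$ is, and the labels of the first $r$ levels of the subtree of each sibling of $v_j$. Let $\Sigma_r$ be the finite set of letters. A word determines its node $v$, so we can define

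$$A(\omega)=P(v\text{ is alive and has view }\omega),\qquad Q(\omega)=Q(v\text{ has view }\omega),\qquad Z(\omega)=\frac{A(\omega)}{Q(\omega)}.$$

All three are positive, and equal 1 on the empty word. We call $Z$ the *evidence*, and write $Z(v)$ for the evidence of the view of $v$. We extend $A$ and $Q$ to sets of words by summation. Thus $A(\Sigma_r^k)=\mathbb E_PN_k$ and $Q(\Sigma_r^k)=b^k$.

Conditioning on the state at the end of $\omega$ gives

$$A(\omega\omega')=M^{\pm1}A(\omega)A(\omega'),\quad Q(\omega\omega')=M^{\pm1}Q(\omega)Q(\omega'),\quad Z(\omega\omega')=M^{\pm2}Z(\omega)Z(\omega').\tag{1}$$

For $\lambda\ge0$, let $W_\lambda(\omega)=A(\omega)Z(\omega)^\lambda$, again extended to sets by summation. By (1), it is multiplicative up to a factor $M^{1+2\lambda}$. Fekete's lemma, applied in both directions, gives a number $\Lambda_r(\lambda)$ such that

$$W_\lambda(\Sigma_r^k)=M^{\pm(1+2\lambda)}e^{k\Lambda_r(\lambda)}\quad\text{for all }k.\tag{2}$$

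By (2), $\Lambda_r$ is continuous and $\Lambda_r(0)=\log\mu$. Hölder's inequality gives $W_\lambda(\Omega)\ge A(\Omega)^{1+\lambda}Q(\Omega)^{-\lambda}$ for every nonempty set of words $\Omega$. Applied to the refinements of a word, this shows that $\Lambda_r$ is nondecreasing in $r$. Applied to $\Sigma_r^k$, it gives

$$\Lambda_r(\lambda)\ge\log\mu-\lambda\log b.\tag{3}$$

Hence $\Lambda_r(\lambda)\le0$ forces $\lambda\ge\lambda_0:=\log\mu/\log b>0$. The *evidence rate* is

$$\gamma=\sup_{r\ge1}\gamma_r\in[-\log b,\infty],\qquad\text{where}\qquad\gamma_r=\inf_{\lambda>0}\frac{\Lambda_r(\lambda)}\lambda.\tag{4}$$

**Lemma 4 (Weak evidence is out of reach).** Let $r\ge n$ and $\theta>0$. An algorithm with budget $T$ succeeds with probability at most

$$\frac T\theta+P\big(\text{some alive }v\text{ of depth }n\text{ has }Z(v_j)\ge1/\theta\text{ for all }j\le n\big).$$

*Proof.* Answer "not a solution" at every visit, and let $V$ be the set of the first $T$ nodes that the algorithm then visits. This run agrees with the true run up to the first solution. So the algorithm succeeds only if $V$ contains an alive node of depth $n$.

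Fix the random seed. No descendant of $v$ is visited before $v$. The event $v\in V$ is therefore determined by the labels of depth at most $n$ outside the subtree of $v$. Since $r\ge n$, it is determined by the view of $v$. Summing $A(\omega)\le Q(\omega)/\theta$ over the relevant views gives

$$P\big(v\in V,\ v\text{ alive},\ Z(v)<1/\theta\big)\le Q(v\in V)/\theta.$$

The right-hand sides sum over $v$ to at most $T/\theta$. Finally, every ancestor of an alive node of $V$ is alive and in $V$. ∎

### 3.2 The bound

**Theorem 5 (Lower bound).** In a noisy environment, the following hold for every tree search algorithm, with constants that do not depend on the algorithm.

(a) If $\gamma<0$ and $\varepsilon>0$, the success probability with budget $e^{(|\gamma|-\varepsilon)n}$ is $e^{-\Omega(n)}$.

(b) If $\gamma\le0$, there are $c,C>0$ such that, for all $n\ge2$, the success probability with budget $\exp(c(n/\log n)^{1/3})$ is at most $C\exp(-c(n/\log n)^{1/3})$.

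The difficult case is $\gamma=0$. We must rule out long paths on which the evidence stays almost constant, since following them could take polynomial time. The next lemma is the key step. Such paths would give strong evidence that their first node is alive, and this evidence would spill over to the siblings of that node.

**Lemma 6 (Strong letters).** Suppose $\gamma\ge0$. For every $\theta>0$ there are $r_\theta$ and $c_\theta>0$ such that

$$A\{\xi\in\Sigma_r:Z(\xi)\ge\theta\}\ge c_\theta\quad\text{for all }r\ge r_\theta.$$

*Proof.* Let $L^*$ be the supremum of $P(z)/Q(z)$ over all $r$ and all labelings $z$ of the first $r$ levels. We first show that $L^*=\infty$.

Suppose not. Take $\omega\in\Sigma_r^k$ with node $v$. For $1\le j\le k$,

$$P(v\text{ has view }\omega,\ v_{j-1}\text{ is alive},\ v_j\text{ has state }x_{\mathrm d})\ \ge\ \kappa\,A(\omega_{\le j})\,Q(\omega_{>j}).$$

To see this, fix the alive state and the label of $v_{j-1}$, and the states of the siblings of $v_j$. The entry of $K$ that gives $v_j$ the state $x_{\mathrm d}$ is at least $\kappa$, while the entries that make $v_j$ alive sum to at most 1.

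These $k$ events are disjoint, and $P(v\text{ has view }\omega)\le L^*Q(\omega)$. Dividing by $Q(\omega)$ and using (1),

$$\sum_{j=1}^kZ(\omega_{\le j})\le H:=ML^*/\kappa.$$

In particular $Z\le H$ on all words. By (1), $Z(\omega)\le M^2H\,Z(\omega_{\le j})$ for each $j$. Summing over $j$ gives $kZ(\omega)\le M^2H^2$.

Fix $k\ge eM^4H^2$. By (1), all words of length $sk$ have $Z\le e^{-s}$. Hence $\Lambda_r(\lambda)\le\log\mu-\lambda/k$ for all $r$ and $\lambda$. This gives $\gamma\le-1/k$, a contradiction.

So $L^*=\infty$. Suppose a letter $\xi$ shows the same labeling $z$ under all $b-1$ siblings. Then $A(\xi)\ge\kappa P(z)^{b-1}$ and $Q(\xi)\le(MQ(z))^{b-1}$. Thus, for some $r_\theta$, some $\xi^*\in\Sigma_{r_\theta}$ has $Z(\xi^*)\ge2\theta$.

For $r\ge r_\theta$, the refinements of $\xi^*$ in $\Sigma_r$ that have $Z<\theta$ carry $A$-mass at most $\theta Q(\xi^*)\le A(\xi^*)/2$. Take $c_\theta=A(\xi^*)/2$. ∎

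Strong letters force $\log Z$ to fluctuate. The next lemma quantifies this, and is proved in Appendix A.

**Lemma 7 (Spread).** Suppose $\gamma=0$. There are constants $r_*,\lambda_1,C_1$ with the following property, where $G=M^{1+2\lambda_1}$. For every $r\ge r_*$ there is $\lambda\in[\lambda_0,\lambda_1]$ with $\Lambda_r(\lambda)\le0$ such that, for every $h\ge2$, some positive integer $k\le C_1h^2\log h$ satisfies

$$W_\lambda\{\omega\in\Sigma_r^k:|\log Z(\omega)|\le h\}\le\frac1{eG}.$$

*Proof of Theorem 5.* (a) We may assume $\varepsilon<|\gamma|$. Take $r=n$ and $\theta=e^{(|\gamma|-2\varepsilon/3)n}$. Choose $\lambda>0$ with $\Lambda_r(\lambda)\le(\gamma+\varepsilon/3)\lambda$. Then $\lambda\ge\lambda_0$ by (3).

The expected number of alive nodes of depth $n$ with $Z\ge1/\theta$ is at most $\theta^\lambda W_\lambda(\Sigma_r^n)$. By Lemma 4 and (2), the success probability is at most

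$$e^{-\varepsilon n/3}+M\big(M^2e^{-\varepsilon n/3}\big)^{\lambda}=e^{-\Omega(n)}.$$

(b) By (a) we may assume $\gamma=0$. Take $r=\max\{n,r_*\}$ and $\lambda$ from Lemma 7. Then $W_\lambda(\Sigma_r^j)\le G$ for all $j$, and $W_\lambda(\omega\omega')\le G\,W_\lambda(\omega)W_\lambda(\omega')$.

Apply Lemma 4 with $\theta=e^h$, where $h\ge2$. The probability that some alive node of depth at most $n$ has $Z>e^h$ is at most $nGe^{-\lambda_0h}$. What remains is at most $A(\Omega)$, where $\Omega$ is the set of words of length $n$ all of whose prefixes have $|\log Z|\le h$.

Take $k$ from Lemma 7, applied to $2h+2\log M$. Then $k\le C_2h^2\log h$ for a constant $C_2$. Cut each word of $\Omega$ into $\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. By (1), every block has $|\log Z|\le2h+2\log M$. Therefore

$$A(\Omega)\le e^{\lambda_1h}W_\lambda(\Omega)\le e^{\lambda_1h}\Big(G\cdot\frac1{eG}\Big)^{\lfloor n/k\rfloor}G.$$

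The success probability with budget $T$ is thus at most

$$Te^{-h}+nGe^{-\lambda_0h}+eG\exp\Big(\lambda_1h-\frac n{C_2h^2\log h}\Big).$$

Set $h=c_1(n/\log n)^{1/3}$, where $c_1>0$ satisfies $C_2c_1^3(\lambda_1+1)\le1$. For large $n$ the last exponent is at most $-h$. For $T\le e^{h/2}$, all three terms are then $e^{-\Omega(h)}$. Small values of $n$ are absorbed in $C$. ∎

## 4 Clue Rules

We now define a simple class of rerooters and bound the time that √LTS takes with them. We then give two constructions.

**Definition 8 (Clue rule, local rerooter).** A *clue rule* of *window* $m$ reads the labels of the first $m$ levels of a subtree, and selects a set of nodes at relative depth $m$. It is *viable* if, from every alive state, it selects at least 2 alive nodes on average. Its *false rate* $\beta$ is the largest expected number of selected nodes from a dead state.

A rule and an integer $i_0\ge0$ define a *local rerooter*. The root is a clue. Below a clue of depth less than $i_0m$, all nodes at relative depth $m$ are clues. Below any other clue, the selected nodes are clues. The weight is $w(u)=2-2^{-d(u)}$ if $u$ is a clue, and 0 otherwise.

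**Lemma 9 (√LTS with a local rerooter).** Take a viable rule with window $m$ and false rate $\beta$.

(a) For every $\delta>0$ there are $i_0$ and $C$ such that, for all $n$, √LTS with budget $Cn\sum_{i=0}^{\lfloor n/m\rfloor}\beta^i$ fails with probability at most $\delta$.

(b) If $\beta<1$, progress is recognizable.

*Proof.* **Order of the visits.** Let $\sigma(j)=b+\dots+b^j$. Let $j(v)$ be the distance from $v$ to its nearest strict clue ancestor $u$. Among the clue ancestors, $u$ is both the closest and the heaviest, so $c(v)=\sigma(j(v))/w(u)$. Clues have $1\le w<2$, and $\sigma(j+1)>2\sigma(j)$. The queue is therefore ordered by increasing $j$, and then by decreasing depth.

After visiting a clue, √LTS thus visits the rest of its window first. In particular, the weights depend only on labels already seen. The nodes with $j=m$ are then taken deepest first. So, while the queue has a node with $j\le m$, √LTS performs a depth-first search of the tree of clues, spending at most $\sigma(m)$ visits per clue. The *first phase* lasts until this search ends or a solution is visited.

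**Immortal clues.** Call an alive clue *immortal* if it starts an infinite chain of alive clues in the uncut tree. Let $p_0=b^{-m}$. From any alive state, the number $N$ of alive clues in the next generation has $\mathbb EN\ge2$ and $N\le1/p_0$. Hence

$$\mathbb E(1-p_0)^N\le\mathbb E\big[1-Np_0+N^2p_0^2/2\big]\le1-p_0\,\mathbb EN/2\le1-p_0.$$

By induction on $i$, the probability of having no alive clue $i$ generations later is at most $1-p_0$. So an alive clue is immortal with probability at least $p_0$, whatever its state.

For (b), take $i_0=0$ and let $E_i$ be the event that there is a clue at depth $im$. This is an $im$-level test with $P(E_i)\ge p_0$ and $Q(E_i)\le\beta^i$.

**Length of the first phase.** Let $V$ be the set of clues visited in the first phase. Given the state of $u$, the event $u\in V$ is independent of the subtree of $u$. Once the search visits an immortal clue, it finds a solution before leaving the subtree of that clue. The immortal clues of $V$ therefore lie on one path, and there are at most $n+1$ of them. Consequently $V$ has at most $(n+1)/p_0$ alive clues on average.

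Charge each dead clue of $V$ to its nearest alive clue ancestor, which is in $V$. An alive clue has at most $b^m$ dead clues in the next generation. Each of them starts a tree of clues whose expected size, down to depth $n$, is $O(\sum_{i\le n/m}\beta^i)$. The constant accounts for the first $i_0$ generations.

The expected length of the first phase is thus $O(n\sum_{i\le n/m}\beta^i)$. By Markov's inequality, for $C$ large it exceeds the budget with probability at most $\delta/2$.

**Outcome of the first phase.** Suppose that a solution exists and the first phase finds none. Then $n>i_0m$, there are alive nodes at depth $i_0m$, and none of them is immortal. For every integer $R$, this has probability at most

$$P(1\le N_{i_0m}\le R)+(1-p_0)^R.$$

Choose $R$ to make the second term at most $\delta/4$. The events $\{N_j\ge1,\ N_{j+1}=0\}$ are disjoint, and $P(N_{j+1}=0\mid1\le N_j\le R)\ge\kappa^R$. So $\sum_jP(1\le N_j\le R)\le\kappa^{-R}$, and the first term is at most $\delta/4$ for $i_0$ large. ∎

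Both constructions use the following conversion.

**Lemma 10 (Words to rules).** Let $k\ge1$, and let $\Omega\subseteq\Sigma_r^k$ have $A(\Omega)\ge2M\eta^{-r}$. Then there is a viable rule of window $k+r$ with $\beta\le MQ(\Omega)$.

*Proof.* The views of the nodes at relative depth $k$ lie within the first $k+r$ levels. For each such node with view in $\Omega$, select its leftmost descendant $r$ levels lower. Given that the node is alive, and given its view, this descendant is alive with probability at least $\eta^r$. Changing the starting state costs a factor at most $M$ in each of the two expectations. ∎

The first construction shows that one test of constant accuracy is enough for all depths.

**Lemma 11 (Tests to rules).** Let $t\in(0,1]$. Let $k$ be the least integer with $\mu^k\ge2M^3/(\eta t)$, and set

$$f(t)=\frac1{2M^2b^k}.$$

Every $r$-level test $E$ with $P(E)\ge t$ and $Q(E)\le f(t)$ yields a viable rule with $\beta\le1/2$. Its window is $s(k+1)+r$, where $s=\lceil\log_2(2M\eta^{-r})\rceil$.

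*Proof.* Let $\Omega_0\subseteq\Sigma_r^{k+1}$ consist of the words whose last letter moves to the second child and shows a labeling in $E$ under the first child. By (2), $\mathbb E_PN_k\ge\mu^k/M$. Hence

$$A(\Omega_0)\ge\frac{\mu^k}M\cdot\eta\cdot\frac tM\ge2M,\qquad Q(\Omega_0)\le b^kMf(t)=\frac1{2M}.$$

Let $\Omega$ be the set of concatenations of $s$ words of $\Omega_0$. By (1), $A(\Omega)\ge2^s\ge2M\eta^{-r}$ and $Q(\Omega)\le2^{-s}\le1/(2M)$. Apply Lemma 10. ∎

The second construction matches the lower bound.

**Lemma 12 (Evidence to rules).** For every real $a<\gamma$ there is $C$ such that, for infinitely many $m$, some viable rule of window $m$ has $\beta\le Ce^{-am}$.

*Proof.* Fix $r$ with $\gamma_r>a$. The function $\Lambda_r(\lambda)-a\lambda$ is at least $(\gamma_r-a)\lambda$. By (3), it is also at least $\log\mu-\lambda(\log b+|a|)$. So there is $c>0$ such that it is at least $c(1+\lambda)$ for all $\lambda\ge0$.

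Choose an integer $\ell$ with $c\ell\ge1+4\log M$. On $\Sigma_r^\ell$, consider the measure $\nu=A/M$ and the function $X=\log Z-2\log M-a\ell$. By (2), for all $\lambda\ge0$,

$$\log\sum_\omega\nu(\omega)e^{\lambda X(\omega)}\ \ge\ \ell\big(\Lambda_r(\lambda)-a\lambda\big)-2(1+2\lambda)\log M\ \ge\ 1.$$

Chernoff's theorem (1952), for a finite measure on a finite set, states that

$$\lim_{s\to\infty}\frac1s\log\nu^{\otimes s}\{X_1+\dots+X_s\ge0\}=\inf_{\lambda\ge0}\log\sum_\omega\nu(\omega)e^{\lambda X(\omega)}.$$

The measure of this set of $s$-tuples therefore tends to infinity. Put $k=s\ell$. By (1), the concatenation of such a tuple has $Z\ge e^{ak}$, and its $A$-mass is at least the $\nu^{\otimes s}$-mass of the tuple.

Every word has $A$-mass at most 1. So for all large $s$ there is a set $\Omega\subseteq\Sigma_r^k$ of words with $Z\ge e^{ak}$ such that

$$2M\eta^{-r}\le A(\Omega)\le2M\eta^{-r}+1.$$

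It has $Q(\Omega)\le e^{-ak}A(\Omega)$. Apply Lemma 10, with $m=k+r$. ∎

## 5 The Gap Theorem

**Theorem 13 (Gap).** In a noisy environment, progress is recognizable if and only if $\gamma>0$. Moreover:

(i) Suppose progress is recognizable. For every $\delta>0$ there are a local rerooter and a constant $C$ such that, for all $n$, √LTS with budget $Cn$ fails with probability at most $\delta$.

(ii) Suppose it is not. There are $c,C>0$ such that, for all $n\ge2$, every tree search algorithm with budget $\exp(c(n/\log n)^{1/3})$ succeeds with probability at most $C\exp(-c(n/\log n)^{1/3})$.

(iii) In case (ii), let $\varepsilon,\delta>0$. Every algorithm with budget $e^{(|\gamma|-\varepsilon)n}$ succeeds with probability tending to 0. There are a local rerooter and a constant $C$ such that, for all $n$, √LTS with budget $Ce^{(|\gamma|+\varepsilon)n}$ fails with probability at most $\delta$.

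*Proof.* Suppose progress is recognizable. Lemma 11 gives a viable rule with $\beta\le1/2$, and Lemma 9(a) gives (i). For small $\delta$, a linear budget then succeeds with probability bounded away from zero. By Theorem 5(b), $\gamma>0$.

Conversely, suppose $\gamma>0$. Lemma 12 with $0<a<\gamma$ gives a viable rule with $\beta\le1/2$. By Lemma 9(b), progress is recognizable.

If progress is not recognizable, we therefore have $\gamma\le0$. Theorem 5 gives (ii) and the lower bound in (iii), which is trivial when $\gamma=0$.

For the upper bound, apply Lemma 12 with $a=\gamma-\varepsilon/3$. Take $m$ so large that $\beta\le e^{(|\gamma|+2\varepsilon/3)m}$. The budget in Lemma 9(a) is then $O(n^2e^{(|\gamma|+2\varepsilon/3)n})$, which is $O(e^{(|\gamma|+\varepsilon)n})$. ∎

In case (i), the search meets $O(n)$ clues and spends $O(b^m)$ visits on each. This is the form $O(q2^a)$ from the introduction, with the clues now derived from the labels. It is optimal up to a constant factor, since reaching depth $n$ takes $n+1$ visits.

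**Corollary 14 (Polynomial implies linear).** In a noisy environment, suppose that for infinitely many $n$ some algorithm with budget $\exp(n^{0.33})$ succeeds with probability at least $\exp(-n^{0.33})$. Then the linear bound of Theorem 13(i) holds.

*Proof.* The assumption contradicts Theorem 13(ii). ∎

One might expect the hard case to be always exponential. It is not, as we prove in Appendix B.

**Proposition 15 (Intermediate complexity).** Some noisy environment with $b=2$, two states and two labels has $\gamma=0$. It requires $\exp(\Omega((n/\log n)^{1/3}))$ visits, while $O(e^{\varepsilon n})$ visits suffice for every $\varepsilon>0$ and every fixed failure probability.

**Remark 16 (Unknown environment).** For given $b$ and a given label set, there are countably many local rerooters. Run √LTS with all of them, giving the $i$th a share $2^{-i}$ of the time. This single algorithm meets both upper bounds of Theorem 13 in every noisy environment, with larger constants and without knowing $K$.

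**Remark 17 (Noise is needed).** Let the label be a uniformly random child index, at alive and dead nodes alike. Let the indicated child of an alive node always be alive, and each other child be alive with probability $1/2$. Then $\mu>1$ and progress is not recognizable. Yet following the labels finds a solution in $n+1$ visits. Definition 2 excludes such perfectly safe actions.

## 6 Learning the Rerooter Without Solutions

By Lemma 11, learning a rerooter reduces to learning a test. Examples of both classes are cheap, because the root of a problem is alive and a random deep node is almost always dead. Training a classifier against such background samples follows the idea of noise-contrastive estimation (Gutmann and Hyvärinen, 2010).

Fix $t\in(0,1/3]$ and $r\ge1$, and let $\varphi=\min\{t,f(t)/(8M)\}$. In a noisy environment $\mu<b$, so we can choose $j$ with $M(\mu/b)^j\le\varphi$. We use independent problems of depth at least $j+r$, one per example.

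- A *positive example* is the labeling of the first $r$ levels of a problem.
- A *negative example* is the labeling of the first $r$ levels of the subtree reached by $j$ uniformly random actions.

Each example costs at most $j+b^r$ visits.

**Theorem 18 (Learning guarantee).** In a noisy environment, let $\mathcal H$ be a class of $r$-level tests of VC dimension $D$. Suppose some $E^*\in\mathcal H$ has $P(E^*)\ge3t$ and $Q(E^*)\le\varphi/M$. Then $O((D+\log(2/\delta))/\varphi^2)$ examples of each kind suffice for the following to hold with probability at least $1-\delta$.

Some test in $\mathcal H$ accepts at least a fraction $2t$ of the positive examples and at most a fraction $3\varphi$ of the negative ones. Every such test yields, through Lemma 11, a rule for which the linear bound of Theorem 13(i) holds.

*Proof.* Let $P^-$ be the law of a negative example. By (2), the random node is alive with probability at most $M(\mu/b)^j\le\varphi\le1/2$. So every test $E$ satisfies

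$$\frac{Q(E)}{2M}\le P^-(E)\le MQ(E)+\varphi.$$

By uniform convergence for VC classes (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8), with probability at least $1-\delta$ all the empirical frequencies are within $\varphi$ of their means. Then $E^*$ meets both conditions. Any test $E\in\mathcal H$ that meets them has $P(E)\ge t$ and $P^-(E)\le4\varphi$. Hence $Q(E)\le8M\varphi\le f(t)$. Apply Lemmas 11 and 9. ∎

If progress is recognizable, the class of all $r$-level tests contains such an $E^*$ for small $t$ and large $r$. By Corollary 14, this covers every noisy environment in which some algorithm is polynomial. The learner needs $M,\eta,\mu$ and suitable values of $t$ and $r$. It never needs a solution, and its cost does not depend on the depth of the problems that it will face.

## 7 Conclusion

In noisy environments, polynomial-time tree search is possible only when the problem splits into subtasks of constant size, and √LTS then takes linear time. This happens exactly when progress is recognizable. In all other noisy environments, local rerooting still approaches the best possible exponent.

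Several questions remain. We do not know the optimal number of visits when $\gamma=0$, so the power $1/3$ may not be tight. We do not bound the window needed in terms of $K$, nor claim that the constant in $O(n)$ is near-optimal. Environments with a single solution path, or with perfectly safe actions, are outside the theorem.

## Appendix A. Proof of Lemma 7

Because of the hidden states, $\log Z$ is not a sum of independent terms. We restore independence by fixing long buffers between free letters. We use two classical results.

*Birkhoff's theorem (1957).* For a matrix $H$ with positive entries, let

$$\Delta(H)=\max_{x,x',z,z'}\log\frac{H(x,x')H(z,z')}{H(x,z')H(z,x')}.$$

Then $\Delta(HH')\le\tanh(\Delta(H)/4)\,\Delta(H')$ for all positive $H,H'$.

*The Kolmogorov–Rogozin inequality (Rogozin, 1961).* Let $X_1,\dots,X_s$ be independent. Suppose each lies in any given closed interval of length 1 with probability at most $1-c$. Then their sum lies in any given interval of length $h\ge1$ with probability $O(h/\sqrt{cs})$, with an absolute constant.

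Below, no constant depends on $r$ or $h$.

**Choice of $\lambda$.** Apply Lemma 6 with $\theta=eM^2$. For $r\ge r_\theta$, (2) with $k=1$ gives $\Lambda_r(\lambda)\ge\lambda-\log(M/c_\theta)$. Thus $\Lambda_r(\lambda)/\lambda\ge1/2$ for all

$$\lambda\ge\lambda_1:=\max\{\lambda_0,\ 2\log(M/c_\theta)\}.$$

By (3), $\Lambda_r(\lambda)/\lambda$ is positive for $\lambda<\lambda_0$, and tends to infinity as $\lambda\to0$. Its infimum $\gamma_r\le0$ is therefore attained at some $\lambda\in[\lambda_0,\lambda_1]$. Fix this $\lambda$ and write $W=W_\lambda$. By (2), $W(\Sigma_r^k)\le G$ for all $k$.

**Low and high letters.** We have $A(\Sigma_r)\ge\kappa$ and $Q(\Sigma_r)=b$. The letters with $Z<\kappa/(4b)$ have $A$-mass at most $\kappa/4$. Put $\theta_0=(4G/\kappa)^{1/\lambda_0}$. The letters with $Z>\theta_0$ have $A$-mass at most $G\theta_0^{-\lambda_0}=\kappa/4$. Call the remaining letters *low*. Their $W$-mass is at least $(\kappa/2)(\kappa/(4b))^{\lambda_1}$.

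Call a letter *high* if $Z\ge e^2M^8\theta_0$. By Lemma 6, the $W$-mass of the high letters is at least a positive constant for all large $r$. Let $r_*$ be large enough for both uses of Lemma 6.

**Buffers.** For alive states $x,x'$, let $A_\xi(x,x')$ be the probability that a node in state $x$ produces the letter $\xi$, and that the child named by $\xi$ has state $x'$. For a word $\omega$, let $A_\omega$ be the product of the matrices of its letters. Then $A(\omega)=(A_\omega\mathbf 1)(x_{\mathrm a})$. Define $Q_\xi$ and $Q_\omega$ in the same way on the dead states.

The matrices of the letters are positive, and their rows agree within a factor $M$. So they have $\Delta\le2\log M$. Let $s\ge2$. By Birkhoff's theorem, there is $1\le\ell=O(\log s)$ such that every word $B$ of length $\ell$ has $\Delta(A_B),\Delta(Q_B)\le1/(s+1)$. In particular,

$$A_B(x,x')A_B(x_{\mathrm a},z)=e^{\pm1/(s+1)}A_B(x,z)A_B(x_{\mathrm a},x').$$

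Summing over $z$ gives

$$A_B(x,x')=e^{\pm1/(s+1)}A(B)\,f_B(x)\,g_B(x').$$

Here $f_B=A_B\mathbf 1/A(B)$ has entries in $[1/M,M]$ and $f_B(x_{\mathrm a})=1$, while $g_B=A_B(x_{\mathrm a},\cdot)/A(B)$ is a probability vector.

Let $k=s+(s+1)\ell$. Write a word of length $k$ as $\omega=B_0\xi_1B_1\cdots\xi_sB_s$, and fix the buffers $B_0,\dots,B_s$, each of length $\ell$. Then

$$A(\omega)=e^{\pm1}\prod_{i=0}^sA(B_i)\prod_{i=1}^sa_i(\xi_i),\qquad a_i(\xi):=g_{B_{i-1}}^\top A_\xi f_{B_i}=M^{\pm2}A(\xi).$$

The same factorization holds for $Q(\omega)$, with factors $q_i(\xi)=M^{\pm2}Q(\xi)$.

**Fluctuations.** Let $\nu_i$ be the probability measure on letters proportional to $a_i^{1+\lambda}q_i^{-\lambda}$. With the buffers fixed, the normalized measure $W$ on $(\xi_1,\dots,\xi_s)$ is at most $e^{2(1+2\lambda_1)}$ times the product of the $\nu_i$. Also, $\log Z(\omega)$ is within 2 of $\sum_iX_i$ plus a term that depends only on the buffers, where

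$$X_i=\log\frac{a_i(\xi_i)}{q_i(\xi_i)},\qquad|X_i-\log Z(\xi_i)|\le4\log M.$$

We have $a_i^{1+\lambda}q_i^{-\lambda}=G^{\pm2}W$ on letters, and $W(\Sigma_r)\le G$. So there is a constant $c>0$ such that each $\nu_i$ gives probability at least $c$ to the low letters and to the high letters. The values of $X_i$ on these two classes are at least 2 apart. An interval of length 1 therefore misses one of the classes.

By the Kolmogorov–Rogozin inequality, the words with $|\log Z|\le h$ carry a fraction $O(h/\sqrt s)$ of the $W$-mass of the words with the given buffers. Summing over the buffers, they have $W$-mass $O(Gh/\sqrt s)$. This is at most $1/(eG)$ for $s=\lceil C'h^2\rceil$ with $C'$ large. Then $k=O(h^2\log h)$. ∎

## Appendix B. Proof of Proposition 15

Take $b=2$, with one alive and one dead state. The children of an alive node are alive with probability $p\in[0.6,1)$, independently of each other and of the label. The label is 0 or 1. It is 1 with probability $\varepsilon$ at an alive node and $\varepsilon^2$ at a dead node. This environment is noisy, with $M=1$ and $\mu=2p$.

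We will fix $\varepsilon$ so that $\{p:\gamma<0\}$ and $\{p:\gamma>0\}$ are both nonempty and open in $[0.6,1)$. Since this interval is connected, some $p$ then has $\gamma=0$. The bounds on the number of visits follow from Theorem 13.

All expectations below are under $Q$. Let $Y$ be the likelihood ratio of one label, $L_r$ that of the first $r$ levels, and $U_r=1-p+pL_r$. All three have mean 1. We have $U_0=1$, and $L_{r+1}$ has the law of $YU_r\tilde U_r$, where the factors are independent and $\tilde U_r$ is a copy of $U_r$. With $q=1+\lambda$,

$$e^{\Lambda_r(\lambda)}=2p^q\,\mathbb EY^q\,\mathbb EU_r^q.\tag{5}$$

Call $(p,Y)$ *$q$-stable* if the supremum of (5) over $r$ is less than 1. For $q>1$, this implies $\gamma<0$.

**Stability is open for $q\in(1,2]$.** We use the contraction method with Zolotarev's metric (see Neininger and Rüschendorf, 2004). For finitely supported variables with equal means, let

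$$\zeta(X,X')=\sup_\psi|\mathbb E\psi(X)-\mathbb E\psi(X')|,$$

where $\psi$ ranges over the functions with $|\psi'(x)-\psi'(y)|\le|x-y|^{q-1}$. This distance is invariant under a common translation, and has three further properties.

1. If $V\ge0$ is independent of $X$ and $X'$, then $\zeta(VX,VX')\le\mathbb EV^q\,\zeta(X,X')$. Indeed, $x\mapsto\psi(vx)/v^q$ is admissible for $v>0$.
2. If $X,X'\ge0$, then $|\mathbb EX^q-\mathbb EX'^q|\le2\zeta(X,X')$. Take $\psi(x)=\max\{x,0\}^q/q$.
3. If $\mathbb EX=0$ and $s,s'\in[0,1]$, then $\zeta(1+sX,1+s'X)\le|s-s'|\,\mathbb E|X|^q$. Indeed, the derivative of $\mathbb E\psi(1+sX)$ in $s$ is $\mathbb E[(\psi'(1+sX)-\psi'(1))X]$.

Let $(p,Y)$ be $q$-stable. Then $g=\sup_r\mathbb EU_r^q$ is finite, and so is $\sup_r\mathbb E|L_r-1|^q$. For another pair $(p',Y')$, put $\tau=|p-p'|+\zeta(Y,Y')$ and $z_r=\zeta(U_r,U'_r)$. In the recursion, change $p$ first, then $Y$, and then each copy of $U_r$. This gives

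$$z_{r+1}\le2p'^q\,\mathbb EY'^q\,(g+2z_r)\,z_r+C\tau,$$

where $C$ depends only on $p$, $Y$ and $q$.

By stability and property 2, there are $z>0$ and $\rho<1$ such that $2p'^q\,\mathbb EY'^q(g+2z)\le\rho$ whenever $\tau$ is small. If also $C\tau\le(1-\rho)z$, induction from $z_0=0$ gives $z_r\le z$ for all $r$. By property 2, $(p',Y')$ is $q$-stable.

**Both sets are nonempty.** The pair with $p=0.6$ and $Y\equiv1$ is $3/2$-stable, since $U_r\equiv1$ and $2\cdot0.6^{3/2}<1$. Our $Y$ equals $1/\varepsilon$ with probability $\varepsilon^2$, and $1/(1+\varepsilon)$ otherwise. For $q=3/2$, property 3 gives $\zeta(Y,1)\le\varepsilon^{1/2}+\varepsilon^{3/2}$. So we can fix $0<\varepsilon\le1/4$ such that $\gamma<0$ at $p=0.6$.

Let $I=\mathbb E[Y\log Y]>0$. Jensen's inequality gives $\mathbb EY^{1+\lambda}\ge e^{\lambda I}$ and $\mathbb EU_r^q\ge1$. By (5), $\gamma\ge\log p+I$. This is positive for $p$ close to 1.

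**The set $\{\gamma<0\}$ is open.** We have $\mathbb EY^2=2/(1+\varepsilon)>1$, and $2p^2\,\mathbb EY^2\ge1$ for $p\ge0.6$. Hence

$$1+\operatorname{Var}L_{r+1}=\mathbb EY^2\,(1+p^2\operatorname{Var}L_r)^2\ge\mathbb EY^2+\operatorname{Var}L_r,$$

so $\mathbb EU_r^2\to\infty$. For $q\ge2$, the right-hand side of (5) is at least $(p^2\,\mathbb EU_r^2)^{q/2}$. Thus $\Lambda_r>0$ on $[1,\infty)$ for all large $r$.

Suppose $\gamma<0$. For each $r$, choose $\lambda^{(r)}>0$ with $\Lambda_r(\lambda^{(r)})\le\gamma\lambda^{(r)}/2$. For large $r$ these numbers lie in $[\lambda_0,1]$, so they have a limit point $\lambda$ there. The functions $\Lambda_r$ are continuous and nondecreasing in $r$. Hence $\Lambda_r(\lambda)\le\gamma\lambda/2<0$ for every $r$. So $(p,Y)$ is $q$-stable with $q=1+\lambda\in(1,2]$, and $\gamma<0$ at all nearby $p$.

**The set $\{\gamma>0\}$ is open.** If $\gamma>0$, Lemma 12 gives a viable rule with $\beta\le1/2$. Applying it twice in succession gives a rule that selects at least 4 alive nodes on average and has $\beta\le1/4$. Both expectations are continuous in $p$. The doubled rule therefore stays viable, with $\beta<1$, at all nearby $p$. By Lemma 9(b) and Theorem 13, $\gamma>0$ there. ∎

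## Appendix C. Table of Notation

| Symbol | Meaning |
|---|---|
| $b,\ n$ | Branching factor, depth of the solutions |
| $K$ | Kernel of the hidden Markov tree |
| $P,\ Q$ | Law of the tree from an alive root, from a dead root |
| $\mu$ | Growth rate of the expected number of alive nodes |
| $\kappa,\ \eta,\ M$ | Constants of $K$, see Section 2 |
| $\Sigma_r$ | Letters of the views with $r$ levels per sibling |
| $A,\ Z,\ W_\lambda$ | Alive mass of a view, evidence $A/Q$, weight $AZ^\lambda$ |
| $\Lambda_r,\ \gamma$ | Growth rate of $W_\lambda$ and evidence rate, see (2) and (4) |
| $m,\ \beta$ | Window and false rate of a clue rule |
| $w(u)$ | Rerooting weight of the node $u$ |
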